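# Minimax Optimal Regret for Reinforcement Learning with Trajectory Feedback at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) in which the agent sees its trajectory but receives only one noisy total reward per episode. For $S$ states, $A$ actions and horizon $H$, Zhang et al. (2025) showed that this feedback is asymptotically as good as per-step rewards. Their bound reaches the optimal rate after about $S^{20}A^4H^{32}$ episodes, and their algorithm takes exponential time. We give a polynomial-time algorithm with regret $\tilde O(\min\{\sqrt{SAH^3K},HK\})$ for **every** number of episodes $K$. Trajectory feedback and per-step feedback therefore have the same minimax regret, up to logarithms, with no burn-in. More generally, under $\sigma$-subgaussian feedback noise the minimax regret is $\tilde\Theta(\min\{\sqrt{SAH^2(H+\sigma^2)K},HK\})$. The main ingredients are (i) a bound on the leverage of a trajectory by a sum of effective resistances and (ii) an exploration routine whose optimism is certified by a reusable holdout.

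## 1. Introduction

In many sequential tasks, a finished attempt is easy to score and the individual steps are not. RL with trajectory feedback (Efroni et al., 2021) models this situation. The agent observes every state and action, and then a single number whose mean is the total reward. The basic question is how much the missing per-step information costs.

Zhang et al. (2025) answered this question in the limit of many episodes. They proved the regret bound

$$\tilde O\Big(\sqrt{SAH^3K}+\sqrt{S^3A^2H^3}\,K^{3/8}+\sqrt{S^{11}A^3H^{19}}\,K^{1/4}+\sqrt{S^{17}A^3H^{27}}\Big),$$

where $\tilde O$ hides logarithms. The first term is optimal even with per-step rewards, but it dominates only when $K\gtrsim S^{20}A^4H^{32}$. They left two problems open: reducing the other terms, and finding an efficient algorithm.

With per-step rewards, the optimal rate holds for all $K$, and learning begins after $\tilde O(SAH)$ episodes (Zhang et al., 2024). At that sample size, trajectory feedback supplies about one number per unknown reward, and the data are far too few to estimate the transition kernel. So it remained possible that credit assignment carries a large price when data are scarce.

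**Our contribution.** We show that the price is at most polylogarithmic at every sample size.

**Theorem 1.1** (Informal version of Theorem 5.7). *For RL with trajectory feedback and unknown transitions, there is a polynomial-time algorithm whose regret, for every $K\ge1$ and with probability $1-\delta$, is*

$$\tilde O\big(\min\{\sqrt{SAH^3K},\ HK\}\big).$$

*Under arbitrary $\sigma$-subgaussian feedback noise, the bound holds with $H^2(H+\sigma^2)$ in place of $H^3$.*

Both bounds are optimal up to logarithms for all $K$ (Proposition 5.8). The theorem resolves both open problems with one algorithm. The uniform mixture of the executed policies is $\epsilon$-optimal after $\tilde O(SAH^3/\epsilon^2)$ episodes, for every $\epsilon\in(0,H]$. The second statement covers correlated step rewards and one-bit feedback $Y\in\{0,H\}$, where it gives $\tilde O(H^2\sqrt{SAK})$.

**Why no burn-in is needed.** Uncertainty about a total reward depends on the whole trajectory. We show that, for suitable data from Markov policies, it is controlled by a sum of local quantities, one per transition. Each is an effective resistance in a graph with $O(SA)$ vertices. Making the relevant resistances small takes a number of samples governed by the number of vertices, whereas estimating the kernel is governed by the number of edges.

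**Computational efficiency.** The algorithm uses dynamic programming, matrix inversion and $O(\log K)$ linear programs of polynomial size. It reads the reward feedback only $O(\log K)$ times.

## 2. Related Work

**RL with limited feedback.** Efroni et al. (2021) and Cassel et al. (2024) obtained $\sqrt K$ regret with suboptimal dependence on $S$. To our knowledge, the only earlier bound with the optimal leading term is that of Zhang et al. (2025). We keep their central idea, which is to take a union bound over trajectories rather than policies.

For adversarial losses (Cohen et al., 2021), Lancewicki & Mansour (2025) obtained $\tilde\Theta(H^2\sqrt{SAK})$ with known transitions and a leading term of $\tilde O(H^3S\sqrt{AK})$ with unknown ones. See also Ito et al. (2025), Levy et al. (2026) and Liu et al. (2026). The adversarial lower bound prevents worst-case guarantees in that model from giving $\sqrt{SAH^3K}$.

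Jia et al. (2025) and Ren & Xie (2026) study offline learning from outcomes. The change-of-trajectory-measure lemma of Jia et al. uses the Markov property to pass from local coverage to trajectory errors, and is a precursor of our Lemma 4.1.

**Regret bounds in the standard RL setting.** Azar et al. (2017) attained the optimal rate for large $K$, and Zamir et al. (2026) removed the logarithms from the leading term. Zhang et al. (2024) eliminated the burn-in through a union bound over profiles of visit counts. Chen et al. (2026) survey this area. We use the profile argument and add a holdout check. Our bonuses decay as the inverse count, as in Lee & Oh (2025).

**Tools from other areas.** We adapt four further ideas:

- the reusable holdout (Dwork et al., 2015);
- effective resistances as leverage scores (Spielman & Srivastava, 2011);
- iterative refinement of leverage scores (Kapralov et al., 2014; Cohen et al., 2015);
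- repeated halving of a set of unfinished tasks (Blum et al., 2017).

## 3. Preliminaries

**Episodic RL with trajectory feedback.** States form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H,\mathcal S_{H+1}=\{\bot\}$, each of size at most $S$. A random initial state is handled by prepending a layer with zero reward.

A *pair* is $x=(s,a)$ with $s\neq\bot$. The set $\mathcal X$ of pairs has size at most $d:=SAH$. The unknown kernel $P_x$ is a distribution on the next layer, and the unknown mean reward is $r\in[0,1]^{\mathcal X}$. An *edge* is $e=(x,s')$ with $s'$ in the layer after $x$.

A trajectory $\tau$ consists of pairs $x_1,\dots,x_H$ and edges $e_h=(x_h,s_{h+1})$. There are at most $(SA)^H$ trajectories. Let $\phi_\tau\in\{0,1\}^{\mathcal X}$ indicate the pairs of $\tau$, and write $f(\tau)=\phi_\tau^\top f$ for $f\in\mathbb R^{\mathcal X}$.

After each episode the agent observes $\tau$ and $Y=r(\tau)+\eta$. Given $\tau$, the noise is independent of everything else and satisfies $\mathbb E[\exp(t\eta)\mid\tau]\le\exp(t^2\sigma^2/2)$ for all $t$, where $\sigma$ is known. The model of Zhang et al. (2025), with independent step rewards in $[0,1]$, has $\sigma^2=H/4$.

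A policy is a possibly randomized Markov policy, or a mixture of such policies. Define

$$J_f(\pi)=\mathbb E_\pi f(\tau),\qquad \Delta_f(\pi)=\max_{\pi'}J_f(\pi')-J_f(\pi),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta_r(\pi^k).$$

**Killing.** A *killing rule* $b$ assigns a probability to each edge. After traversing $e$, the agent declares the episode killed with probability $b(e)$. This is only bookkeeping: the agent finishes the episode with the same policy and ignores the remainder.

A function $c:\mathcal X\to[0,1]$ is viewed as the rule $c(x,s')=c(x)$. Applying both rules gives $b\oplus c=1-(1-b)(1-c)$. We write:

- $P^b_x(s')=P_x(s')(1-b(x,s'))$ for the killed kernel;
- $\rho_b^\pi(x)$ for the probability that $\pi$ visits $x$ alive;
- $\rho^\pi_b(x,s')=\rho^\pi_b(x)P^b_x(s')$ for the probability that it traverses and survives the edge;
- $q_b(\pi)$ for the probability of being killed;
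- $b(\tau)=\sum_hb(e_h)$.

A trajectory is *open* if $b(e_h)<1$ for every $h$.

**Other notations.** We write $pv=\sum_sp(s)v(s)$, $\mathbb V(p,v)$ for the variance of $v$ under $p$, and $[y]_+=\max\{y,0\}$. The logarithmic factor $\iota$, the other parameters, and the phrase "with high probability" (w.h.p.) are defined in Appendix A.

## 4. Technical Overview

Zhang et al. (2025) design their experiments inside a reference model that approximates $P$ entry by entry. Such a model has $S^2AH$ entries, so we cannot afford it.

**Leverage as a sum of resistances.** Consider vectors $z$ indexed by $\mathcal X\cup\mathcal S_2\cup\dots\cup\mathcal S_H$, with the convention $z(s_1)=z(\bot)=0$. The dimension is at most $2d$. Define a vector $\psi_e$ and a surjective linear map $T$ by

$$\psi_{(x,s')}^\top z=z(x)+z(s'),\qquad (Tz)(s,a)=z(s,a)+z(s).$$

An *edge matrix* is $G=\lambda\mathbf I+\sum_ew_e\psi_e\psi_e^\top$ with $w_e\ge0$. It is block diagonal, and block $h$ consists of the pairs of layer $h$ and the states of layer $h+1$. Set

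$$R_G(e)=\psi_e^\top G^{-1}\psi_e,\qquad M(G)=(TG^{-1}T^\top)^{-1}.$$

After a sign change on the state coordinates, $R_G(e)$ is a regularized effective resistance in a bipartite graph.

**Lemma 4.1.** *For every edge matrix $G$ and trajectory $\tau$,*

$$\phi_\tau^\top M(G)^{-1}\phi_\tau=\sum_hR_G(e_h).$$

*Moreover, let $\mathfrak m(\tau)=\prod_hg(e_h)$ with $g\geq0$, and suppose that $w_e\le\sum_{\tau\ni e}\mathfrak m(\tau)$ for all $e$. Then*

$$M(G)\preceq\sum_\tau\mathfrak m(\tau)\phi_\tau\phi_\tau^\top+2dH^2\lambda\mathbf I.$$

It therefore suffices to make resistances small along good policies and to collect regression data with Markov policies. Three obstacles remain.

**Optimism for data-dependent bonuses.** We must certify that no good policy often meets a poorly explored pair. The set of such pairs depends on the data, so the usual optimism argument for a fixed value function does not apply. The profile argument bounds only the *total* overfitting over all pairs.

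We check each Bellman backup on a holdout sample and double that pair's margin whenever the check fails. Each holdout sample affects the run only through logarithmically many doubling times, so it stays valid. The profile argument then bounds the sum of the margins.

**From mixtures to Markov policies.** Exploration produces a mixture, whose trajectory law does not have product form. We clone the mixture into a Markov policy. Killing at a rate inversely proportional to the visit count ensures that the clone keeps half of the flow into every relevant pair.

**From expected to empirical covariance.** Matrix concentration needs bounded leverage, which is what we are trying to prove. We break this circle with logarithmically many *tiers*. Tier $j$ kills edges in proportion to their resistance in tier $j-1$. This gives

$$M_j\preceq \mathrm{polylog}\cdot(\text{empirical covariance})+\tfrac12M_{j-1}+(\text{small ridge}),$$

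so the initial bound is forgotten geometrically. Throughout, being killed is rewarded, as in R-max (Brafman & Tennenholtz, 2002). This lets us prove that a policy can be killed often only if it is substantially suboptimal.

## 5. Algorithm

The algorithm runs in phases of doubling scale $n$. Each phase explores using a known surrogate reward $\tilde r$ and returns a better surrogate. The accuracy of a phase is $\varepsilon=\tilde O(\gamma)$, where $\gamma=\sqrt{(H+\sigma^2)Hd/n}$. The parameter $B=\tilde O(H)$ bounds all values, and $\kappa$ converts resistances into killing rates.

---
**Algorithm 1**

1. Set $\tilde r\leftarrow0$.
2. For $n=d,2d,4d,\dots$, set $\tilde r\leftarrow$ `Phase`$(\tilde r,n)$. Stop after $K$ episodes.

---
**Algorithm 2** `Phase`$(\tilde r,n)$

1. Set $\ell\leftarrow1-\tilde r$, $b\leftarrow0$, $D\leftarrow B-H$ and $\mathcal D\leftarrow\emptyset$.
2. For each tier $j=1,\dots,\iota$:
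   - (a) Set $b_0\leftarrow b$ and $\mathcal U\leftarrow\mathcal X$.
   - (b) While $\mathcal U\ne\emptyset$, set $(\nu,c,b,\mathcal U)\leftarrow$ `Round`$(b,D,\mathcal U)$ and $D\leftarrow D-3H$.
   - (c) Let $\bar\nu$ be the uniform mixture of this tier's policies $\nu$, and $\bar c$ the pointwise minimum of its functions $c$. Let $m$ be $n$ times its number of rounds.
   - (d) Run $\bar\nu$ for $m$ episodes under the rule $b_0\oplus\bar c$. Let $\hat N$ count the visits made alive, and set $\hat\mu(a\mid s)=\frac{\hat N(s,a)+1/A}{\hat N(s)+1}$.
   - (e) Run $\hat\mu$ for $m$ episodes without killing, and add each $(\tau,Y)$ to $\mathcal D$.
3. Set $\Lambda=\mathbf I/d+\sum_{\mathcal D}\phi_\tau\phi_\tau^\top$ and $\hat r=\Lambda^{-1}\sum_{\mathcal D}Y\phi_\tau$.
4. Return any $r'\in[0,1]^{\mathcal X}$ such that $|r'(\tau)-\hat r(\tau)|\le2\gamma+Hb(\tau)$ for all open $\tau$. Return $0$ if none exists.

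---

Step 4 imposes two longest-path constraints on an acyclic graph. With one potential variable per state for each constraint, it is a linear program of polynomial size.

### 5.1. Reducing the Resistances

Within a phase, let $L_b(\pi)=\sum_x\rho^\pi_b(x)\ell(x)$ be the expected loss incurred while alive. The routine `Explore` (Appendix C) approximately minimizes $L_b(\pi)+D(1-q_b(\pi))$, in which survival costs $D$. It also takes a demand $\omega(x)$ for each pair.

**Lemma 5.1.** *Suppose $0\le D\le B-H$, $\omega\ge\kappa$ and $\|\omega\|_1\le55\kappa d\iota$. Then* `Explore`$(b,D,\omega)$ *runs $n$ policies twice each. It returns their uniform mixture $\nu$, a function $c:\mathcal X\to[0,1]$, and a function $W$ from states to $[0,B]$ with $W(\bot)=D$. W.h.p.:*

- *(a) $c(x)\ge\min\{1,\ \omega(x)/(n\rho^\nu_{b\oplus c}(x))\}$ for all $x$;*
- *(b) $W(s)\le[\ell(x)+P^b_xW-2Bc(x)]_+$ for all $x=(s,a)$;*
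- *(c) $W(s_1)\ge L_b(\nu)+D(1-q_b(\nu))-\varepsilon$;*
- *(d) $q_{b\oplus c}(\nu)\le q_b(\nu)+\varepsilon/B$.*

---
**Algorithm 3** `Round`$(b,D,\mathcal U)$

1. Set $\omega(x)=54\kappa d\iota/|\mathcal U|$ for $x\in\mathcal U$, and $\omega(x)=\kappa$ otherwise.
2. Set $(\nu,c,W)\leftarrow$ `Explore`$(b,D,\omega)$.
3. Set $\hat G\leftarrow\lambda\mathbf I$ and all scores to $0$. Run $\nu$ for $n$ episodes under $b\oplus c$. Whenever an edge $e=(x,s')$ is survived, add $\min\{1,R_{\hat G}(e)\}$ to the score of $x$, and then add $\psi_e\psi_e^\top$ to $\hat G$.
4. Call $x\in\mathcal U$ *settled* if its score is at most $8d\iota/|\mathcal U|$.
5. Let $p(e)=\min\{1,3\kappa R_{\hat G}(e)\}$. Set $b^-=\max\{b,p\}$ on edges leaving settled pairs, and $b^-=b$ elsewhere.
6. Set $b^+(x,s')=1$ if $W(s')<2H$, and $b^+(x,s')=b^-(x,s')$ otherwise.
7. Return $\nu$, $c$, $b^+$ and the unsettled part of $\mathcal U$.

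---

**Lemma 5.2.** *Each round settles more than half of $\mathcal U$. Let $G=\lambda\mathbf I+n\sum_e\rho^\nu_{b\oplus c}(e)\psi_e\psi_e^\top$. If $2H\le D\le B-H$, then w.h.p.:*

- *(a) $b^-(e)\ge\min\{1,\kappa R_G(e)\}$ for every edge leaving a settled pair;*
- *(b) if $b^+(x,s')<1$, then every policy started at $s'$ survives $b^-$ with probability at least $H/B$;*
- *(c) for every policy $\pi$,*

$$L_{b^+}(\pi)-(D-2H)\,q_{b^+}(\pi)\ \ge\ L_b(\nu)-D\,q_b(\nu)-\varepsilon.$$

Hence a tier has at most $\iota$ rounds, a phase has at most $\iota^2$, and $D+H\ge\iota^2H$ throughout. Killing rules only increase, since $b\le b^-\le b^+$.

Index the rounds of a phase by $t$. Round $t$ has inputs $b_t,D_t$ and outputs $\nu_t,c_t$. Put $q_t=q_{b_t}(\nu_t)$.

**Lemma 5.3.** *W.h.p., $H\sum_tq_t\le\iota^2\varepsilon$ and $\sum_t\Delta_{\tilde r}(\nu_t)\le5\iota^4\varepsilon$. Moreover, the final rule $b$ of the phase satisfies*

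$$Hq_b(\pi)\le\varepsilon+\Delta_{\tilde r}(\pi)/\iota^2\qquad\text{for all }\pi.$$

### 5.2. Cloning and Reward Regression

**Lemma 5.4.** *Fix a tier and let $\bar b=b_0\oplus\bar c$. W.h.p.:*

- *(a) $\rho^{\hat\mu}_{\bar b}(y)\ge\frac12\rho^{\bar\nu}_{\bar b}(y)$ for every pair $y$ with $\bar c(y)<1$;*
- *(b) $\Delta_{\tilde r}(\hat\mu)\le\Delta_{\tilde r}(\bar\nu)+Hq_{\bar b}(\bar\nu)+\varepsilon$.*

**Lemma 5.5.** *Let $b$ be the final rule of the phase. W.h.p., every open trajectory satisfies*

$$\phi_\tau^\top\Lambda^{-1}\phi_\tau\le16\iota^2\,b(\tau)/\kappa.$$

These lemmas combine into the guarantee for one phase.

**Lemma 5.6.** *A phase uses between $2n$ and $5\iota^2n$ episodes. W.h.p., the sum of $\Delta_{\tilde r}$ over its executed policies is $O(\iota^4n\varepsilon)$, and its output satisfies*

$$|J_{r'}(\pi)-J_r(\pi)|\le8\varepsilon+\Delta_{\tilde r}(\pi)/16\qquad\text{for all }\pi.$$

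Lemma 5.1 is proved in Appendix C. Lemma 4.1 and Lemmas 5.2–5.6 are proved in Appendix D.

### 5.3. The Final Regret Bound

**Theorem 5.7.** *For all $S,A,H,K\ge1$, $\sigma\ge0$ and $\delta\in(0,1)$, Algorithm 1 runs in time polynomial in $S,A,H,K$ and $\log(1/\delta)$. With probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le\min\Big\{HK,\ O\Big(\sqrt{SAH^2(H+\sigma^2)K}\,\log^{11}\frac{2SAHK}{\delta}\Big)\Big\}.$$

*Proof.* The bound $HK$ is trivial, and the running time is clear from the algorithms. Regret is nonnegative in each episode, so we may analyze the last phase as if it were completed. Assume that Lemma 5.6 holds in every phase.

**Accuracy of the surrogate.** We claim that at the start of each phase,

$$|J_{\tilde r}(\pi)-J_r(\pi)|\le16\varepsilon+\Delta_r(\pi)/8\qquad\text{for all }\pi.\tag{1}$$

This holds in the first phase, where $\varepsilon\ge H$. If (1) holds, the optimal values under $\tilde r$ and $r$ differ by at most $16\varepsilon$. Therefore

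$$\tfrac78\Delta_r(\pi)-32\varepsilon\le\Delta_{\tilde r}(\pi)\le\tfrac98\Delta_r(\pi)+32\varepsilon.\tag{2}$$

By Lemma 5.6, the next surrogate has error at most $10\varepsilon+\Delta_r(\pi)/8$. The next phase has accuracy $\varepsilon/\sqrt2$, and $10<16/\sqrt2$. So (1) is preserved.

**Putting all together.** By (2) and Lemma 5.6, the regret of a phase is

$$O(\iota^4n\varepsilon)=O\big(\iota^{11}\sqrt{(H+\sigma^2)Hdn}\big).$$

Summing over the doubling values $n\le K$ completes the proof. ∎

The matching lower bound uses the size conditions of Domingues et al. (2021).

**Proposition 5.8.** *Let $A\ge2$, and let $S=3+(A^k-1)/(A-1)\ge6$ for an integer $k\le H/3$. For every $K\ge1$, $\sigma\geq0$ and algorithm, there is an instance, possibly with a random initial state, whose expected regret is*

$$\Omega\big(\min\{HK,\sqrt{SAH^2(H+\sigma^2)K}\}\big).$$

## 6. Conclusion

In finite-horizon tabular MDPs, observing only the sum of independent step rewards changes the minimax regret by at most logarithmic factors. This holds at every sample size, and the rate is attainable in polynomial time. Our logarithmic factors and constants are large, and we have not optimized them. It would be useful to find a simpler algorithm with the same guarantee, and one that adapts to an unknown noise level.

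## A. Parameter Settings

Let $\bar\sigma^2=H+\sigma^2$. If $K<\bar\sigma^2d/H$, Theorem 5.7 follows from the trivial bound $HK$. We therefore assume $K\ge\bar\sigma^2d/H$, which implies $d\le K$ and $\bar\sigma^2\le K$. Set

$$\iota=\lceil C\log(2dK/\delta)\rceil,\qquad B=4\iota^2H,\qquad\lambda=\frac1{8d^2H^2}.$$

In a phase of scale $n$, set

$$\gamma=\bar\sigma\sqrt{Hd/n},\qquad\kappa=32\iota^3\bar\sigma^2/\gamma,\qquad\alpha=\sqrt{d/n}\,/B,\qquad\varepsilon=C'\iota^7\gamma.$$

Here $C$ and $C'$ are sufficiently large absolute constants. Every phase that starts has $d\le n\le K$. Consequently

$$32\iota^3\le\kappa\le32\iota^3K,\qquad \alpha B\le1,\qquad 2^{-\iota}\kappa H\le1/(2d).$$

"W.h.p." means with failure probability at most $(dK\iota)^{O(1)}\exp(-\iota)$. We use polynomially many such events, so for large $C$ they all hold with probability at least $1-\delta$.

## B. Technical Lemmas

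**Lemma B.1.** *Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. W.h.p., for all $k$,*

$$\sum_{i\le k}X_i\le2\sum_{i\le k}\bar X_i+\iota,\qquad\sum_{i\le k}\bar X_i\le2\sum_{i\le k}X_i+2\iota.$$

*Proof.* Both $\exp\sum(X_i-2\bar X_i)$ and $\exp\sum(\bar X_i/2-X_i)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma B.2.** *Let $X_i$ be independent matrices of dimension at most $d$, with $0\preceq X_i\preceq M$ for a fixed $M\succ0$. W.h.p., $\sum\mathbb EX_i\preceq2\sum X_i+2\iota M$.*

*Proof.* Normalize so that $M=\mathbf I$. Then $\log\mathbb E\exp(-X_i)\preceq-\frac12\mathbb EX_i$. For fixed symmetric $Z$ and random symmetric $X$, we have $\mathbb E\operatorname{tr}\exp(Z+X)\le\operatorname{tr}\exp(Z+\log\mathbb E\exp X)$ (Tropp, 2012, Corollary 3.3). Iterating gives $\mathbb E\operatorname{tr}\exp(\frac12\sum\mathbb EX_i-\sum X_i)\le d$. Apply Markov's inequality. ∎

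**Lemma B.3.** *Let $\hat p$ be the empirical law of $m$ independent samples from $p$. Fix $v$ with values in $[0,B]$ and put $V=\mathbb V(p,v)$. Let $\xi(\hat p,v)$ be the least $\xi\ge0$ such that*

$$\max\big\{|\hat pv-pv|,\ \alpha|\mathbb V(\hat p,v)-V|\big\}\le\frac{\alpha V}2+\frac\xi{\alpha m}.$$

*Then $\Pr[\xi>3t]\le6\exp(-t)$ for all $t>0$, and $\mathbb E\exp(\xi/6)\le7$.*

*Proof.* Apply Bernstein's inequality to $v$ and $(v-pv)^2$, and Hoeffding's inequality to $v$. With probability at least $1-6\exp(-t)$,

$$|\hat pv-pv|\le\sqrt{2Vt/m}+Bt/m,\qquad|\hat p(v-pv)^2-V|\le V/2+2B^2t/m,$$

and $(\hat pv-pv)^2\le B^2t/(2m)$. The tail bound follows from $\sqrt{2Vt/m}\le\alpha V/2+t/(\alpha m)$ and $\alpha B\le1$. Integrating it gives the moment bound. ∎

**Lemma B.4.** *Let $\hat G=\lambda\mathbf I+\sum\psi_e\psi_e^\top$, where the sum is over edges from independent episodes, each contributing at most one edge per layer. Let $G=\mathbb E\hat G$. W.h.p., for every edge $e$,*

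$$R_{\hat G}(e)\ge\tfrac13\min\{R_G(e),1/\iota\}.$$

*Proof.* Fix $e=(x,s')$, and put $z=G^{-1}\psi_e$ and $R=R_G(e)$. Then $z$ is supported on the block of $e$, and $z^\top Gz=\psi_e^\top z=R$.

We claim that $|\psi_{e'}^\top z|\le R$ for all edges $e'$. This is clear in the last block, which is diagonal. In any other block, flip the signs of the state coordinates. The equation for $z$ becomes $(\lambda\mathbf I+\mathcal L)z=\mathbf 1_x-\mathbf 1_{s'}$, where $\mathcal L$ is a graph Laplacian. Summing the coordinates gives $\sum z=0$, so $\max z>0>\min z$. The left side is positive at a maximizer and negative at a minimizer. Hence these are $x$ and $s'$, and every difference of coordinates is at most $z(x)-z(s')=R$.

Each episode thus contributes a term in $[0,R^2]$ to $z^\top\hat Gz$. Lemma B.1 gives $z^\top\hat Gz\le2R+\iota R^2$. By Cauchy–Schwarz,

$$R_{\hat G}(e)\ge\frac{R^2}{z^\top\hat Gz}\ge\frac1{2/R+\iota}.\qquad∎$$

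We also use Freedman's inequality (Freedman, 1975). If a martingale $Z$ starts at $0$, has increments bounded by $1$ and has predictable variance $\langle Z\rangle$, then

$$\Pr[|Z|\ge t,\ \langle Z\rangle\le v]\le2\exp\big(-t^2/(2v+2t/3)\big).$$

## C. The `Explore` Algorithm and Analysis

When $x$ is visited alive, its *outcome* is the next state, or $\dagger$ if $b$ kills the episode on that edge. The outcome has law $p_x$, which is $P^b_x$ completed by an atom at $\dagger$. We record the outcome and then, in either case, toss the coin for $c_k(x)$. All value functions vanish at $\dagger$.

---
**Algorithm 4** `Explore`$(b,D,\omega)$

1. Set $u(x)\leftarrow u_0:=12\iota^2$ for all $x$.
2. For $k=1,\dots,n$:
   - (a) Let $N_k(x)$ be the number of training outcomes recorded at $x$. Let $m_k(x)$ be the largest element of $\{0,1,2,4,\dots\}$ that is at most $N_k(x)/8$. Set $c_k(x)=\min\{1,\omega(x)/m_k(x)\}$.
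   - (b) Set $W_k(\bot)=D$. Going backward through the layers, compute $Q_k(x)=$ `Backup`$(x)$ and $W_k(s)=\min_aQ_k(s,a)$. Let $\pi_k$ choose a minimizing action.
   - (c) Run $\pi_k$ twice under $b\oplus c_k$. The first run supplies training outcomes and the second supplies holdout outcomes.
3. Return the uniform mixture $\nu$ of the $\pi_k$, the function $c=c_n$, and a function $W_k$ with the largest $W_k(s_1)$.

**Function** `Backup`$(x)$

1. If $c_k(x)=1$, return $0$.
2. Let $m=m_k(x)$. Let $\hat p$ and $\hat p'$ be the empirical laws of the first $m$ training and holdout outcomes of $x$. Pad the holdout with $\dagger$ if it is too short.
3. Set $E=\hat pW_k-5\alpha\mathbb V(\hat p,W_k)$ and $E'=\hat p'W_k-\alpha\mathbb V(\hat p',W_k)$.
4. While $u(x)<u_0+\alpha m(E-E')$, double $u(x)$.
5. Return $[\ell(x)+E-u(x)/(\alpha m)-2Bc_k(x)]_+$.

---

*Proof of Lemma 5.1.* By backward induction, $0\le W_k\le D+H+1-h\le B$ on layer $h$.

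Let $u_k(x)$ be the value of $u(x)$ after iteration $k$. Since $\alpha m(E-E')\le2n$, it doubles at most $\log_2(4n)$ times. The sequences $(u_k(x))_k$ and $(m_k(x))_k$ are monotone, and each is determined by the times at which it crosses at most $\log_2(4n)$ thresholds. For a given $x$, each therefore has at most $(n+1)^{\log_2(4n)}\le\exp(\iota^2)$ possible values.

Generate the outcomes in advance, as independent i.i.d. tables, with one training table and one holdout table per pair. Let $\xi_{k,x}=\xi(\hat p,W_k)$ and $\xi'_{k,x}=\xi(\hat p',W_k)$ be the deviations from Lemma B.3, both set to $0$ when $c_k(x)=1$. Put $\xi_x=\max_k\xi_{k,x}$.

**Step 1: counts.** Let $\Sigma_k(x)=\sum_{i<k}\rho^{\pi_i}_{b\oplus c_i}(x)$, and let $N'_k(x)$ be the holdout count. By Lemma B.1,

$$N_k\le2\Sigma_k+\iota\le4N'_k+5\iota.$$

If $c_k(x)<1$, then $m_k(x)>\kappa$ and $N_k(x)\ge8m_k(x)$. Thus $N'_k(x)\ge m_k(x)$ and $\Sigma_k(x)\ge m_k(x)$. In particular, padding never occurs.

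Since $c\le c_i$ for all $i$, we have $n\rho^\nu_{b\oplus c}(x)\ge\Sigma_n(x)\ge m_n(x)$ whenever $c(x)<1$. This proves (a).

**Step 2: the holdout stays valid.** Consider an idealized run that reads the holdout tables directly. By Step 1, it agrees w.h.p. with the real run.

Fix $x$ and a candidate sequence $(u_k(x))_k$. Modify the idealized run so that it follows this sequence at $x$ instead of performing the check there. In the modified run, all $W_k$ and $m_k(x)$ are independent of the holdout table of $x$. Lemma B.3 therefore gives $\xi'_{k,x}\le6\iota^2$ for all $k$, except with probability $6n\exp(-2\iota^2)$.

Take a union bound over $x$ and its candidate sequences. The idealized run coincides with the modified run for the sequence it actually produces. Hence w.h.p. $2\xi'_{k,x}\le u_0$ for all $k$ and $x$.

**Step 3: total overfitting on the training data.** Fix candidate sequences $(m_k(x),u_k(x))_k$ for all pairs at once, and define $W_k$ from them and the training tables by the backward recursion. On layer $h+1$, these functions depend only on the tables of layers after $h$.

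Given those tables, the variables $\xi_x$ of layer $h$ are independent, and $\mathbb E\exp(\xi_x/6)\le7n$ by Lemma B.3. Integrating one layer at a time gives $\mathbb E\exp(\sum_x\xi_x/6)\le(7n)^d$. A union bound over the at most $\exp(2d\iota^2)$ choices shows that w.h.p., in the actual run,

$$\sum_x\xi_x\le24d\iota^2.\tag{3}$$

**Step 4: Bellman inequalities.** Suppose $c_k(x)<1$, and write $V=\mathbb V(p_x,W_k)$ and $m=m_k(x)$. The definition of $\xi$ and Step 2 give

$$p_xW_k-2\alpha V-\frac{u_0}{\alpha m}\le E'\le p_xW_k+\frac{u_0}{\alpha m},$$

$$p_xW_k-8\alpha V-\frac{6\xi_{k,x}}{\alpha m}\le E\le p_xW_k-2\alpha V+\frac{6\xi_{k,x}}{\alpha m}.$$

After the doubling loop, $E-u_k(x)/(\alpha m)\le E'-u_0/(\alpha m)\le p_xW_k$. Therefore

$$Q_k(x)\le[\ell(x)+p_xW_k-2Bc_k(x)]_+.\tag{4}$$

This also holds when $c_k(x)=1$, and it proves (b).

The same bounds give $\alpha m(E-E')\le u_0+6\xi_x$, so $u_k(x)\le4u_0+12\xi_x$. Define

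$$\beta_k(x)=\min\Big\{2B,\ 2Bc_k(x)+\frac{u_k(x)+6\xi_{k,x}}{\alpha m_k(x)}\Big\},$$

with $\beta_k(x)=2B$ when $c_k(x)=1$. Note that $\beta_k\ge2Bc_k$. The lower bound on $E$, together with $Q_k\ge0$ and $\ell(x)+p_xW_k\le B$, gives

$$Q_k(x)\ge\ell(x)+p_xW_k-8\alpha\mathbb V(p_x,W_k)-\beta_k(x).\tag{5}$$

**Step 5: the sum of the bonuses.** If $c_k(x)<1$, then $m_k(x)\ge N_k(x)/16$. Otherwise $N_k(x)\le16\omega(x)$. In both cases,

$$\beta_k(x)=O\Big(\frac{B\omega(x)+(\iota^2+\xi_x)/\alpha}{N_k(x)+1}\Big).$$

By (3), the sum of $\beta_k$ over all training visits made alive is $O(\iota B\|\omega\|_1+\iota^3d/\alpha)$.

Let $\mathbb E_k$ denote the conditional expectation over the $k$-th training episode, with sums over $h$ restricted to visits made alive. The function $\beta_k$ is determined before that episode, and its sum over an episode is at most $2BH$. Lemma B.1 gives

$$\frac1n\sum_k\mathbb E_k\sum_h\beta_k(x_h)=O\Big(\frac{\iota B\|\omega\|_1}n+\iota^3B\sqrt{\frac dn}\Big)=O(\iota^7\gamma).\tag{6}$$

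Since $q_{b\oplus c}(\pi_k)\le q_b(\pi_k)+\mathbb E_k\sum_hc_k(x_h)$, this proves (d).

**Step 6: the sum of the variances.** Let $Z_h=W_k(s_h)$ if the episode is alive at $s_h$, and $Z_h=0$ otherwise. At a visit made alive, (4) gives $Z_h\le1+p_{x_h}W_k$. Hence $Z_h^2-(p_{x_h}W_k)^2\le2B$, and

$$\mathbb V(p_{x_h},W_k)\le\mathbb E_k[Z_{h+1}^2\mid x_h,\text{ alive}]-Z_h^2+B^2c_k(x_h)+2B.$$

At most one $c_k$-coin fires during the visits made alive, so $\mathbb E_k\sum_hc_k(x_h)\le1$. Telescoping yields $\mathbb E_k\sum_h\mathbb V(p_{x_h},W_k)\le4B^2$.

Let $U_k$ be the value of $\pi_k$ under $P^b$, with loss $\ell$ and terminal loss $D$. For $x=(s,\pi_k(s))$, inequality (5) and $\beta_k\ge2Bc_k$ give

$$(U_k-W_k)(s)\le(1-c_k(x))\,p_x(U_k-W_k)+8\alpha\mathbb V(p_x,W_k)+\tfrac32\beta_k(x).$$

Unrolling this recursion,

$$U_k(s_1)-W_k(s_1)\le32\alpha B^2+\tfrac32\mathbb E_k\sum_h\beta_k(x_h).$$

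Average over $k$, and use (6) and $\alpha B^2\le4\iota^2\gamma$. The average of $U_k(s_1)$ is $L_b(\nu)+D(1-q_b(\nu))$, so (c) follows. ∎

## D. Missing Proofs

### D.1. Proof of Lemma 4.1

We have $T^\top\phi_\tau=\sum_h\psi_{e_h}$, and the summands lie in different blocks of $G$. This proves the identity.

For the inequality, we use $f^\top M(G)f=\min\{z^\top Gz:Tz=f\}$. After normalization, $\mathfrak m$ is the law of a Markov chain. For $s\in\mathcal S_h$ with $2\le h\le H$, let

$$z(s)=\mathbb E\Big[\sum_{h'\ge h}f(x_{h'})\ \Big|\ s_h=s\Big]$$

under this chain, with $z(s)=0$ at states of zero mass. Set $z(s,a)=f(s,a)-z(s)$. Then $Tz=f$ and $\|z\|_2^2\le2dH^2\|f\|_2^2$.

The terms $\psi_{e_h}^\top z=f(x_h)+z(s_{h+1})-z(s_h)$ are the increments of the sequence

$$0,\quad\mathbb E[f(\tau)\mid e_1],\quad\dots,\quad\mathbb E[f(\tau)\mid e_1,\dots,e_H].$$

They are therefore orthogonal, and

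$$\sum_ew_e(\psi_e^\top z)^2\le\sum_\tau\mathfrak m(\tau)\sum_h(\psi_{e_h}^\top z)^2=\sum_\tau\mathfrak m(\tau)f(\tau)^2.$$

This also holds trivially if $\mathfrak m=0$. Adding $\lambda\|z\|_2^2$ completes the proof. ∎

### D.2. Proof of Lemma 5.2

Adding an edge of current resistance $R$ multiplies $\det\hat G$ by $1+R$, and $\min\{1,R\}\le2\log(1+R)$. So the scores sum to at most $4d\log(1+2n/\lambda)\le4d\iota$. Fewer than half of the pairs in $\mathcal U$ can exceed the threshold.

Part (a) follows from Lemma B.4 and $\kappa\ge\iota$.

For the other parts, write $\rho=\rho^\nu_{b\oplus c}$ and fix a settled pair $x$. Resistances decrease as edges are added. Applying Lemma B.1 to the score of each pair therefore gives, for the final $\hat G$,

$$n\sum_{s'}\rho(x,s')\min\{1,R_{\hat G}(x,s')\}\le\frac{16d\iota}{|\mathcal U|}+2\iota\le\frac{18d\iota}{|\mathcal U|}.$$

Let $\bar p=\sum_{s'}P^b_x(s')p(x,s')$. Multiplying by $3\kappa$ shows that $n\rho(x)(1-c(x))\bar p\le\omega(x)$. If $c(x)<1$, Lemma 5.1(a) now gives $(1-c(x))\bar p\le c(x)$. Thus $\bar p\le2c(x)$, which is also true if $c(x)=1$.

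It follows that $P^{b^-}_xW\ge P^b_xW-2Bc(x)$. This is trivial for pairs that are not settled. By Lemma 5.1(b),

$$W(s)\le\ell(x)+P^{b^-}_xW\qquad\text{for all }x=(s,a).\tag{7}$$

Unrolling (7) from $s'$ along any policy gives $W(s')\le H+D\Pr[\text{survive }b^-]$. If $b^+(x,s')<1$, then $W(s')\ge2H$. This proves (b).

Let $W'=[W-2H]_+$. Since $P^{b^-}_x$ has mass at most one, (7) implies

$$W'(s)\le\ell(x)+P^{b^-}_xW'=\ell(x)+P^{b^+}_xW'.$$

The equality holds because $b^+$ differs from $b^-$ only on edges into states where $W'=0$. Unrolling gives, for every $\pi$,

$$W(s_1)-2H\le L_{b^+}(\pi)+(D-2H)(1-q_{b^+}(\pi)).$$

Combining this with Lemma 5.1(c) proves (c). ∎

### D.3. Proof of Lemma 5.3

Let $L^*=\min_\pi L_0(\pi)$, so that $\Delta_{\tilde r}(\pi)=L_0(\pi)-L^*$. Define

$$\Phi_t=\min_\pi\big\{L_{b_t}(\pi)-(D_t+H)\,q_{b_t}(\pi)\big\},$$

including the index following the last round. Then $\Phi_1=L^*$ and $\Phi_t\le L^*$ for all $t$. Since $D_{t+1}+H=D_t-2H$, Lemma 5.2(c) gives

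$$\Phi_{t+1}\ge L_{b_t}(\nu_t)-D_tq_t-\varepsilon\ge\Phi_t+Hq_t-\varepsilon.\tag{8}$$

Summing over at most $\iota^2$ rounds gives $H\sum_tq_t\le\iota^2\varepsilon$.

Next, $L_0(\nu_t)\le L_{b_t}(\nu_t)+Hq_t$. The first inequality in (8) then yields $\Delta_{\tilde r}(\nu_t)\le\varepsilon+Bq_t$. These terms sum to at most $5\iota^4\varepsilon$.

Finally, the last value of $\Phi$ is at least $L^*-\iota^2\varepsilon$. Since $D+H\ge\iota^2H$ and $L_b\le L_0$, we get $\iota^2Hq_b(\pi)\le\Delta_{\tilde r}(\pi)+\iota^2\varepsilon$ for every $\pi$. ∎

### D.4. Proof of Lemma 5.4

In this proof, episodes are killed by $\bar b$ and "visit" means a visit made alive. Write $\rho=\rho^{\bar\nu}_{\bar b}$ and $N=m\rho$, and extend both to states by summing over actions.

For each round $t$ of the tier, $\bar b\le b_t\oplus c_t$. Hence, on pairs and on edges,

$$m\rho\ge n\sum_t\rho^{\nu_t}_{b_t\oplus c_t}.\tag{9}$$

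By Lemma 5.1(a), it follows that $\bar c(x)\ge\min\{1,\kappa/N(x)\}$.

Let $\mu(a\mid s)=\rho(s,a)/\rho(s)$, chosen arbitrarily when $\rho(s)=0$. By induction on the layer, the Markov policy $\mu$ also has visit probabilities $\rho$.

Put $v=\hat N/N-1$ on pairs and states of positive mass. If $\bar c(x)<1$, then $N(x)\ge\kappa$. Chernoff's bound gives w.h.p., for all such $x$,

$$v(x)^2\le3\iota/N(x)\le1/4.\tag{10}$$

**Part (a).** Fix $y$ in layer $h_0$ with $\bar c(y)<1$. For a state or pair in the layers up to $h_0$, let $g$ be the probability that $\mu$, started there, visits $y$. Set $g=0$ after killing. Then $\chi(x)=\rho(x)g(x)/\rho(y)$ is the probability under $\mu$ of visiting $x$, given a visit to $y$. It is positive only if $\bar c(x)<1$.

A change of measure and Jensen's inequality give

$$\log\frac{\rho^{\hat\mu}_{\bar b}(y)}{\rho(y)}\ge\sum_{x=(s,a)}\chi(x)\log\frac{\hat\mu(a\mid s)}{\mu(a\mid s)}\ge\sum_{x=(s,a)}\chi(x)\big(v(x)-v(s)\big)-4\iota\sum_x\frac{\chi(x)}{N(x)}.\tag{11}$$

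The sums run over the layers up to $h_0$. The second step uses (10), $N(s)\ge N(x)$, and the bounds

$$\log\frac{\hat N(x)}{N(x)}\ge v(x)-v(x)^2,\qquad\log\frac{\hat N(s)+1}{N(s)}\le v(s)+\frac1{N(s)}.$$

*The last sum in (11).* The quantity $\mathbb E_\mu[\mathbf 1\{y\text{ visited}\}\prod_{h<h_0}(1-\bar c(x_h))^{-1}]$ is at most the probability of visiting $y$ under $b_0$ alone, and hence at most $1$. By Jensen's inequality,

$$\mathbb E_\mu\Big[\sum_{h<h_0}\bar c(x_h)\ \Big|\ y\text{ visited}\Big]\le\log\frac1{\rho(y)}\le\log m\le\iota.$$

Since $1/N(x)\le\bar c(x)/\kappa$ on the support of $\chi$, we obtain $\sum_x\chi(x)/N(x)\le(\iota+1)/\kappa$.

*The linear sum in (11).* Substituting the definition of $\chi$ and telescoping within each episode shows that this sum equals

$$\frac1{N(y)}\sum_{\text{episodes}}\ \sum_{h\le h_0}\big(g(x_h)-g(s_h)\big)=v(y)-\frac Z{N(y)},$$

where

$$Z=\sum_{\text{episodes}}\ \sum_{h<h_0}\big(g(s_{h+1})-g(x_h)\big).$$

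Although $\bar\nu$ is not Markov, $Z$ is a martingale sum, because its increments involve only the killed transitions. Its predictable variance is $\sum_x\hat N(x)V_x$, where $V_x$ is the variance of $g$ after one killed transition from $x$, and $x$ ranges over the layers before $h_0$.

Under $\mu$, the process $g$ is a martingale ending at $\mathbf 1\{y\text{ visited}\}$. Hence $\sum_x\rho(x)V_x\le\rho(y)$. Also $V_x=0$ when $\bar c(x)=1$. By (10), the predictable variance is at most $\frac32N(y)$. Freedman's inequality gives $|Z|=O(\sqrt{\iota N(y)})$ w.h.p.

The right side of (11) is therefore at least $-O(\sqrt{\iota/\kappa}+\iota^2/\kappa)=-O(1/\iota)\ge-\log2$. This proves (a).

**Part (b).** Let $N^+(x)=\hat N(x)+1/A$. By the chain rule and $\log t\le t-1$, the laws of the killed trajectories satisfy

$$m\,\mathrm{KL}(\mu\,\|\,\hat\mu)\le\sum_x\Big[N(x)\log\frac{N(x)}{N^+(x)}-N(x)+N^+(x)\Big].$$

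If $N(x)\ge12\iota$, the summand is at most $(N(x)-N^+(x))^2/N^+(x)$, which is $O(\iota)$ by Chernoff's bound. Otherwise $1/A\le N^+(x)=O(\iota)$ w.h.p., and the summand is $O(\iota^2)$. By Pinsker's inequality, the total variation distance is $O(\iota\sqrt{d/m})$.

Under $\mu$ and $\bar\nu$, the expected surrogate reward collected while alive is the same, and it is at least $J_{\tilde r}(\bar\nu)-Hq_{\bar b}(\bar\nu)$. Under $\hat\mu$ it is smaller by at most $O(H\iota\sqrt{d/m})\le\varepsilon$. Rewards after killing are nonnegative, so (b) follows. ∎

### D.5. Proof of Lemma 5.5

For tier $j$, define

$$G_j=\lambda\mathbf I+n\sum_{t\in\text{tier }j}\sum_e\rho^{\nu_t}_{b_t\oplus c_t}(e)\psi_e\psi_e^\top,\qquad M_j=M(G_j).$$

Set $M_0=\kappa H\mathbf I$, and let $\Lambda_j=\sum\phi_\tau\phi_\tau^\top$ over step 2(e) of tier $j$.

Every pair is settled in some round of the tier, and $G_j$ dominates the matrix $G$ of that round. By Lemma 5.2(a), the rule $b^-$ of the tier's last round, and every later rule, is at least

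$$\min\{1,\kappa R_{G_j}(e)\}\quad\text{on every edge }e.\tag{12}$$

Now fix $j$. Let $b^-$ come from the last round of tier $j-1$, with $b^-=0$ if $j=1$. Then $b^-\le b_0$, where $b_0$ is the rule at the start of tier $j$. Put

$$w(\tau)=\prod_h(1-b^-(e_h)),\qquad\Sigma=\mathbb E_{\hat\mu}\big[w(\tau)\phi_\tau\phi_\tau^\top\big].$$

**The expected covariance.** Let $\rho=\rho^{\bar\nu}_{\bar b}$, and take an edge $e=(x,s')$ with $\rho(e)>0$. Then $\bar c(x)<1$ and $b_0(e)<1$. By Lemma 5.2(b), the policy $\hat\mu$ started at $s'$ survives $b^-$ with probability at least $H/B$. This is trivial when $j=1$. With Lemma 5.4(a), we get

$$\mathbb E_{\hat\mu}\big[w(\tau)\mathbf 1\{e\in\tau\}\big]\ge\rho^{\hat\mu}_{\bar b}(e)\cdot\frac HB\ge\frac{\rho(e)}{8\iota^2}.$$

The measure $\mathfrak m(\tau)=8\iota^2m\Pr_{\hat\mu}[\tau]\,w(\tau)$ has product form. By (9), its edge marginals dominate the weights of $G_j$. Lemma 4.1 gives

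$$M_j\preceq8\iota^2m\Sigma+2dH^2\lambda\mathbf I.\tag{13}$$

**The empirical covariance.** We claim that $w(\tau)\phi_\tau\phi_\tau^\top\preceq M_{j-1}/\kappa$ for all $\tau$. For $j=1$, this holds because $\|\phi_\tau\|_2^2=H$.

For $j>1$, let $R=\sum_hR_{G_{j-1}}(e_h)$. Lemma 4.1 gives $\phi_\tau\phi_\tau^\top\preceq RM_{j-1}$, and (12) gives $w(\tau)\le\exp(-\kappa R)$. The claim follows from $R\exp(-\kappa R)\le1/\kappa$.

The episodes of step 2(e) are conditionally i.i.d., and $w\le1$. So Lemma B.2 gives $m\Sigma\preceq2\Lambda_j+(2\iota/\kappa)M_{j-1}$. Substituting into (13) and using $\kappa\ge32\iota^3$,

$$M_j\preceq16\iota^2\Lambda_j+\tfrac12M_{j-1}+2dH^2\lambda\mathbf I.$$

**Iterating over the tiers.** By the choice of parameters,

$$M_\iota\preceq16\iota^2\sum_j\Lambda_j+\big(2^{-\iota}\kappa H+4dH^2\lambda\big)\mathbf I\preceq16\iota^2\Lambda.$$

Lemma 4.1 now yields $\phi_\tau^\top\Lambda^{-1}\phi_\tau\le16\iota^2\sum_hR_{G_\iota}(e_h)$. On an open trajectory, (12) gives $R_{G_\iota}(e_h)\le b(e_h)/\kappa$ for every $h$. ∎

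### D.6. Proof of Lemma 5.6

**Episodes and surrogate regret.** Each round accounts for $5n$ episodes: $2n$ in `Explore`, $n$ in step 3 of `Round`, and $n$ in each of steps 2(d) and 2(e). This gives the episode count.

The first $4n$ of these episodes contribute $4n\Delta_{\tilde r}(\nu_t)$. By Lemmas 5.4(b) and 5.1(d), the cloned policies contribute in total at most

$$n\sum_t\big(\Delta_{\tilde r}(\nu_t)+Hq_t+2\varepsilon\big).$$

By Lemma 5.3, the overall sum is $O(\iota^4n\varepsilon)$.

**Reward error.** No feedback from the current phase is read before its end. Given all of its trajectories, the noises are therefore independent and $\sigma$-subgaussian. We have

$$\hat r-r=\Lambda^{-1}\sum_i\eta_i\phi_{\tau_i}-\Lambda^{-1}r/d,\qquad\|r/d\|_{\Lambda^{-1}}\le1.$$

Following Zhang et al. (2025), take a union bound over the at most $\exp(H\iota)$ trajectories. W.h.p., for all $\tau$,

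$$|\hat r(\tau)-r(\tau)|\le\big(2\sigma\sqrt{H\iota}+1\big)\|\phi_\tau\|_{\Lambda^{-1}}\le3\bar\sigma\sqrt{H\iota}\,\|\phi_\tau\|_{\Lambda^{-1}}.$$

For open $\tau$, Lemma 5.5 and the definition of $\kappa$ bound the right side by

$$3\sqrt{H\gamma\,b(\tau)/2}\le Hb(\tau)+\tfrac98\gamma.$$

So $r$ is feasible in step 4, with slack to spare for rounding the inputs of the linear program.

Since $r'$ is also feasible, and $|r'(\tau)-r(\tau)|\le H$ always holds, every trajectory satisfies

$$|r'(\tau)-r(\tau)|\le4\gamma+2H\min\{1,b(\tau)\}\le4\gamma+4H\Big(1-\prod_h(1-b(e_h))\Big).$$

Taking expectations under $\pi$ and applying Lemma 5.3,

$$|J_{r'}(\pi)-J_r(\pi)|\le4\gamma+4Hq_b(\pi)\le8\varepsilon+4\Delta_{\tilde r}(\pi)/\iota^2.$$

Since $\iota\ge8$, the lemma follows. ∎

### D.7. Proof of Proposition 5.8

It suffices to prove the two parts of the rate separately.

**The transition term.** Under the stated size conditions, Domingues et al. (2021, Theorem 9) prove expected regret $\Omega(\sqrt{SAH^3K})$ for $K\ge d$. Their instances have known deterministic rewards, so the bound applies for every $\sigma$.

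For $K<d$, take an algorithm with worst-case expected regret $\mathcal R$ and restart it $\lceil d/K\rceil$ times. Its regret over the first $d$ episodes is at most $2d\mathcal R/K$, and this must be $\Omega(Hd)$. Hence $\mathcal R=\Omega(HK)$.

**The noise term.** Let $\sigma>0$. We apply the bandit argument of Auer et al. (2002) to each state and step. The initial state is uniform over $S$ values and never changes. At each $(s,h)$, one uniformly random action has mean reward

$$\theta=\min\Big\{1,\frac\sigma2\sqrt{SA/K}\Big\},$$

and the others have mean $0$. The noise is $\mathcal N(0,\sigma^2)$.

Fix $(s,h)$ and the good actions elsewhere. Let $\mathbb P_a$ be the law when $a$ is good at $(s,h)$, and $\mathbb P_0$ the law when no action is good there. Let $N_a$ be the sum over episodes of the conditional probability of playing $a$ at $(s,h)$. Then

$$\sum_aN_a=K/S,\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\theta^2\,\mathbb E_0N_a/(2\sigma^2).$$

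By Pinsker's and Jensen's inequalities,

$$\frac1A\sum_a\mathbb E_aN_a\le\frac KS\Big(\frac1A+\frac\theta{2\sigma}\sqrt{\frac K{SA}}\Big)\le\frac{3K}{4S}.$$

Each of the $SH$ positions thus contributes expected regret at least $\theta K/(4S)$. The total is at least $\theta HK/4=\Omega(\min\{HK,\sigma H\sqrt{SAK}\})$. ∎
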